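# THE PRICE OF CONVERGENCE IN THE DESIGN OF NEARLY OPTIMAL VECTOR QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a nearly optimal quantizer be assigned to every source so that the quantizers converge whenever the sources do? We consider $r$-th power distortion on $\mathbb R^k$ and sources with a finite $r$-th moment and more than $N\ge2$ points of support. Sources converge weakly, with uniformly integrable $r$-th powers. For small $\varepsilon$, any such assignment that stays within a factor $1+\varepsilon$ of the best $N$-level distortion needs at least $cNk/\varepsilon$ levels. Conversely, we construct one with at most $CNk^3\varepsilon^{-1}\log^4(k/\varepsilon)$ levels and another with at most $CNk\varepsilon^{-5}\log^7(Nk/\varepsilon)$ levels. The constants depend only on $r$. Thus convergence costs on the order of $\log(k/\varepsilon)$ bits per vector, uniformly in $N$. For fixed small $\varepsilon$, the number of levels required is $Nk$ up to logarithmic factors.

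## I. INTRODUCTION AND PRELIMINARIES

Let sources $F_n$ approach a source $F$, and let a quantizer be designed for each of them. Can the designs be made to converge, with almost no loss in distortion? Abaya and Wise [1] showed, under uniform integrability, that optimal quantizers for the $F_n$ have a subsequence converging to an optimal quantizer for $F$. They had two uses in mind. One was design from training data. The other was the proposal of Linde, Buzo and Gray [12] to follow a quantizer while noise is gradually removed from the source. Both call for more than a subsequence: nearby sources should receive nearby quantizers.

Later work has expressed such results in the Wasserstein metric [19], proved upper semicontinuity of the set of optimal codebooks in general spaces [7], and obtained rates at nondegenerate optima [13]. These results give convergence of the whole sequence when the optimum is unique. In two or more dimensions, uniqueness already fails for a spherical Gaussian source.

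Here we allow any method of design and ask what convergence costs. Let $M^*$ be the least number of levels with which a convergent design rule can stay within a factor $1+\varepsilon$ of the optimal $N$-level distortion, on the class of sources defined below. For $r$-th power distortion, $N\ge2$, $k\ge1$ and $0<\varepsilon\le\varepsilon_r$, we prove that

$$
c_r\frac{Nk}{\varepsilon}\ \le\ M^*\ \le\ C_r\,Nk\,\min\left\{\frac{k^2\log^4(k/\varepsilon)}{\varepsilon},\ \frac{\log^7(Nk/\varepsilon)}{\varepsilon^5}\right\}. \tag{1}
$$

Related questions arise for moving facilities. Durocher and Kirkpatrick [5] approximate the planar two-center problem with centers of bounded speed. Van der Hoog et al. [6] obtain a factor of two for any number of continuously moving centers, but their solution may depend on the path followed by the data. Kumabe and Yoshida [10] use regularized covering programs to obtain randomized algorithms whose output distribution is stable. Our rules are deterministic, depend only on the present source, and have a ratio arbitrarily close to one.

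The difficulty lies in ties. Good codebooks are easily blended into a continuous fractional codebook. To round it continuously, however, one must keep all nearly tied candidates at once, and the source has infinitely many parameters with which to create ties. Our main tool, Theorem A.1, shows that one random choice of prices limits the near ties in a covering program for all inputs simultaneously. Random prices are familiar from the isolation lemma [17], which concerns a single instance. The proof combines Maurey's sampling method [18] with a weighted union bound of the kind used in [15].

Several other ideas are borrowed: filtering [11], the distance to a measure [3], the use of Kirszbraun's theorem after a random projection [14], and the relaxation method [16]. Trigonometric moments are combined with Borsuk–Ulam arguments in [2].

We now fix the terminology. A quantizer maps each $x\in\mathbb R^k$ to a nearest member of a finite set $Y$ of levels. With $d$ denoting Euclidean distance and $r>0$, put

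$$
D(Y,F)=\int d(x,Y)^r\,dF(x),\qquad D_N(F)=\inf_{|Y|\le N}D(Y,F).
$$

Let $\mathcal P$ be the set of distributions with a finite $r$-th moment and more than $N$ points of support. We write $F_n\to F$ when the convergence is weak and $|x|^r$ is uniformly integrable with respect to $\{F_n\}$. This is convergence in the Wasserstein metric [20, Ch. 7]. The functions $D(Y,\cdot)$ and $D_N$, raised to the power $1/\max(1,r)$, are 1-Lipschitz in that metric, and $D_N>0$ on $\mathcal P$.

An *$M$-level rule* assigns to each $F\in\mathcal P$ a quantizer $Q_F$ with a set $Y_F$ of at most $M$ levels. It has *ratio* $1+\varepsilon$ if $D(Y_F,F)\le(1+\varepsilon)D_N(F)$ for all $F\in\mathcal P$. It is *convergent* if $F_n\to F$ implies $Q_{F_n}(x)\to Q_F(x)$ at every continuity point of $Q_F$, which is the notion used in [1]. At such a point the nearest level is unique. Hence a rule is convergent if its levels are the values of $M$ continuous maps $\mathcal P\to\mathbb R^k$.

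Some restriction on the support is unavoidable. If $N\ge2$, a rule of finite ratio must have $x$ as a level for the source with masses $1-1/n$ at $0$ and $1/n$ at $x$. Convergence would then make every $x$ a level for the point mass at $0$.

Balls $B(x,s)$ are closed, and $|\nu|$ is the total mass of a measure $\nu$. The letter $C$ denotes absolute constants, and $c_r,C_r$ denote positive constants depending only on $r$. We use three classical results.

**Theorem 1.1.**

(a) [4] If a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

(b) [8] For $0<\kappa<1$ and $m\ge2$ there is a random linear map from $\mathbb R^K$ into dimension at most $C\kappa^{-2}\log m$ with the following property. For any $m$ given points, with probability at least $1/2$, it multiplies all their distances by factors in $[1-\kappa,1+\kappa]$.

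(c) [9] A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

## II. DEVELOPMENT

Throughout this section $0<\delta\le1/3$ and $K=k+1$. Dependence on $F$ is often suppressed.

We begin with a way of turning weights into levels. Let $v_i:\mathcal P\to[0,1]$ and $y_i:\mathcal P\to\mathbb R^K$, $i=1,2,\dots$, be continuous. Suppose that near each source all but finitely many $v_i$ vanish, and that $\sum v_i\le m$ for an integer $m$. Consider the piecewise linear curve that rests at $y_1$ until time 3 and at $y_i$ during $[2i,2i+1]$. Give the time axis the standard normal density plus $\sum v_i1_{[2i,2i+1]}$, and cut it into $m+2$ intervals of equal mass.

The density is positive, so the cut points depend continuously on $F$. Each of the $m+2$ intervals has mass less than 1, so $[2i,2i+1]$ contains a cut point whenever $v_i=1$. Evaluating the curve at the cut points proves the following.

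**Lemma 2.1.** Under these assumptions there are $m+1$ continuous maps $\mathcal P\to\mathbb R^K$ whose values include, at every source, all the $y_i$ with $v_i=1$.

Next we form a fractional codebook. The open sets $\{F:D(Y,F)<(1+\delta)D_N(F)\}$, with $|Y|=N$, cover $\mathcal P$. Take a locally finite partition of unity $\{t_\alpha\}$ subordinate to this cover, with associated codebooks $Y_\alpha$. Let $\nu$ be the measure obtained by placing mass $t_\alpha(F)/\delta$ at each point of each $Y_\alpha$. Thus $|\nu|=N/\delta$.

Call a family of measures indexed by $\mathcal P$ *atomic* if, near each source, it is carried by a fixed finite set and has continuous weights. The family $\nu$ is atomic. Define

$$
\tau^r=\delta D_N(F),\qquad R(x)^r=\max\Big\{\tau^r,\ \frac1{1-\delta}\sum_\alpha t_\alpha\, d(x,Y_\alpha)^r\Big\}.
$$

By Markov's inequality, the codebooks meeting $B(x,R(x))$ have total weight at least $\delta$. Therefore

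$$
\nu\big(B(x,R(x))\big)\ge1,\qquad \int R^r\,dF\le(1+4\delta)D_N(F). \tag{2}
$$

Our task is to place a level near each of these balls.

Their radii may range over arbitrarily many scales. To separate the scales, put

$$
\rho(z)=\tau+\int_0^\infty\big(1-\nu(B(z,s))\big)_+\,ds .
$$

This function is continuous in $F$ and 1-Lipschitz in $z$. Its definition and (2) give

$$
\nu\big(B(z,2\rho(z))\big)\ge\tfrac12,\qquad \rho\le3R(x)\ \text{ on } B(x,R(x)). \tag{3}
$$

Let $\Gamma=168K^2/\delta$. Choose a continuous $\psi$ with values in $[0,1]$, equal to 1 on $[1/\Gamma,3]$ and to 0 outside $[1/(2\Gamma),4]$. For each integer $j$, transfer the measure $\psi(2^{-j}\rho)\,\nu$ to $\mathbb R^K$ by the map

$$
I_j(x)=(2^{-j}x,\ 3\Gamma j).
$$

Let $\tilde\nu$ be the sum of the transferred measures. This family is atomic, and its mass is at most

$$
n=\big\lceil (N/\delta)\log_2(16\Gamma)\big\rceil .
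$$

To return to $\mathbb R^k$, use $\Pi(x,t)=2^{\phi(t)}x$, where $\phi$ is continuous and equals $j$ on $[(3j-1)\Gamma,(3j+1)\Gamma]$. Then

$$
|\Pi(y)-x|\le2^j|y-I_j(x)|\quad\text{whenever } |y-I_j(x)|\le\Gamma. \tag{4}
$$

A coarse codebook now comes from the usual shifted grids. Tile $\mathbb R^K$ by cubes of side $5(K+1)$, and translate the tiling by $5i(1,\dots,1)$ for $0\le i\le K$. Each coordinate of a point is within 2 of the walls of at most one tiling. Every point therefore lies at depth at least 2 in some cube. Give the center of a cube $V$ the weight

$$
\min\Big\{1,\ 2\int\min\{1,d(y,V^c)\}\,d\tilde\nu(y)\Big\}.
$$

These weights sum to at most $2(K+1)n$. If $\tilde\nu(B(y,1))\ge1/2$, some center of weight 1 is within $5K^2$ of $y$. Applying Lemma 2.1 and then $\Pi$, we obtain a set $Y^0$ of at most $CKn$ continuous levels.

We claim that

$$
d(z,Y^0)\le21K^2\rho(z)\quad\text{for all } z. \tag{5}
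$$

If $B(z,2\rho(z))$ contains a point at which $\rho$ is at most $\rho(z)/2$, move to that point and repeat. Since $\rho\ge\tau$, the process stops at some $z^*$ within $4\rho(z)$ of $z$, with $\rho^*=\rho(z^*)\le\rho(z)$. On $B(z^*,2\rho^*)$ we have $\rho^*/2\le\rho\le3\rho^*$.

Choose $j$ with $2^{-j}\rho^*\in(1/4,1/2]$. Then $\psi(2^{-j}\rho)=1$ on this ball, so $\tilde\nu(B(I_j(z^*),1))\ge1/2$ by (3). Now (4) gives $d(z^*,Y^0)\le20K^2\rho^*$, which proves (5). In particular,

$$
d(x,Y^0)\le63K^2R(x). \tag{6}
$$

Call $x$ *hard* if $d(x,Y^0)>(1+\delta)R(x)$. Call a ball in $\mathbb R^K$ *heavy* if its radius is at most 1 and its mass is at least 1. For hard $x$, (5) forces $\rho\ge\delta R(x)/(21K^2)$ throughout $B(x,R(x))$. If $2^{-j}R(x)\in[1/8,1]$, this bound and (3) give $\psi(2^{-j}\rho)=1$ there. By (2), the ball

$$
B_j(x)=B\big(I_j(x),\,2^{-j}R(x)\big)
$$

is then heavy for $\tilde\nu$. By (4), any point within $\delta$ of $B_j(x)$ is mapped by $\Pi$ to within $(1+8\delta)R(x)$ of $x$.

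Theorem A.2 of the Appendix supplies at most $Cn(K\log(K/\delta))^3$ continuous maps whose values come within $\delta$ of every heavy ball. Compose them with $\Pi$ and adjoin $Y^0$. Every $x$ is now within $(1+8\delta)R(x)$ of a level, so the distortion is at most $(1+8\delta)^r(1+4\delta)D_N(F)$. Taking $\delta=c_r\varepsilon$ gives our first result.

**Theorem 2.2.** Let $r>0$, $k\ge1$, $N\ge2$ and $0<\varepsilon\le1/2$. There is a convergent rule on $\mathcal P$ with ratio $1+\varepsilon$ and at most $C_rNk^3\varepsilon^{-1}\log^4(k/\varepsilon)$ levels. Each level is a continuous function of the source.

The dependence on $k$ can be reduced by leaving a small part of the source to the coarse codebook. Choose continuous functions $\omega_1,\omega_2$ with values in $[0,1]$ as follows. The first vanishes up to $1+\delta$ and equals 1 from $1+2\delta$ on. The second equals 1 on $[1/4,1/2]$ and vanishes outside $(1/8,1)$. Identify a ball with its center and radius, and define a measure $\mu$ on balls by

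$$
\int f\,d\mu=\frac1{D_N(F)}\int\omega_1\Big(\frac{d(x,Y^0)}{R(x)}\Big)R(x)^r\sum_j\omega_2\big(2^{-j}R(x)\big)f\big(B_j(x)\big)\,dF(x).
$$

This measure is carried by heavy balls, and $|\mu|\le3(1+4\delta)\le7$. For bounded continuous $f$, the integrand is continuous in $(F,x)$ and is $O(1+|x|^r)$ locally uniformly in $F$. Uniform integrability shows that $\mu$ is weakly continuous in $F$.

Apply Theorem A.3 with $\gamma=\delta(63K^2)^{-r}$, compose its maps with $\Pi$, and adjoin $Y^0$. Let $U$ be the set of $x$ farther than $(1+8\delta)R(x)$ from all the resulting levels. For $x\in U$ we have $\omega_1=1$, and $\omega_2=1$ for some $j$. The corresponding ball $B_j(x)$ is missed by more than $\delta$. Hence $\int_UR^r\,dF\le8\gamma D_N(F)$. Using (6) on $U$, we find that the distortion is at most

$$
\big[(1+8\delta)^r(1+4\delta)+8\delta\big]D_N(F).
$$

The number of levels is at most $CnK\delta^{-4}\log^5(nK/\delta)\log(1/\gamma)$. Again take $\delta=c_r\varepsilon$.

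**Theorem 2.3.** Let $r>0$, $k\ge1$, $N\ge2$ and $0<\varepsilon\le1/2$. There is a convergent rule on $\mathcal P$ with ratio $1+\varepsilon$ and at most $C_rNk\varepsilon^{-5}\log^7(Nk/\varepsilon)$ levels. Each level is a continuous function of the source.

We next show that the extra levels are necessary. Consider any convergent $M$-level rule with ratio $1+\varepsilon$. Put

$$
q=\max\{1,\lfloor k/2\rfloor\},\qquad J=\lfloor M/q\rfloor+1 .
$$

Fix $0<\eta<1$ and let $a_j=(2/\eta)^j$ for $1\le j\le J$. The shells $\{\eta a_j<|y|<2a_j\}$ are disjoint. Let $\chi_j$ be continuous, positive on the $j$-th shell, and zero elsewhere.

Assume first that $k\ge2$, and regard $\mathbb C^q$ as a subspace of $\mathbb R^k$. To each unit vector $u=(u_1,\dots,u_J)\in(\mathbb C^q)^J$ associate a source $F_u$. It spreads mass $|u_j|^2a_j^{-r}$ uniformly over the circle $\{a_je^{it}u_j/|u_j|\}$, for each $u_j\ne0$. It spreads the remaining mass uniformly over $B(0,\eta)$. Then $F_u\in\mathcal P$, the map $u\mapsto F_u$ is continuous, and $F_{e^{it}u}=F_u$.

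Let $G$ be a standard Gaussian vector in $\mathbb R^k$, and define

$$
\zeta_u(y)=\sum_j\chi_j(y)\langle u_j,y\rangle,\qquad H_l(u)=E\,\zeta_u\big(Q_{F_u}(G)\big)^l,\quad 1\le l\le M .
$$

Here $\langle u_j,y\rangle$ is the Hermitian product, linear in $u_j$, with the projection of $y$ on $\mathbb C^q$. The discontinuities of a quantizer form a null set. Since the rule is convergent, bounded convergence shows that $H=(H_1,\dots,H_M)$ is continuous. Also $H_l(e^{it}u)=e^{ilt}H_l(u)$.

Take a prime $p>M$. The $p$-th roots of unity act freely on the unit sphere of $\mathbb C^{qJ}$ by multiplication. They act freely on that of $\mathbb C^M$ through the powers $1,\dots,M$. Since $qJ>M$, Theorem 1.1(a), applied to $H/|H|$, shows that $H(u)=0$ for some $u$.

For this $u$, the random variable $\zeta_u(Q_{F_u}(G))$ has at most $M$ values, and its first $M$ moments vanish. By the Vandermonde determinant it is zero almost surely. Every level has a cell of positive Gaussian measure, so $\zeta_u$ vanishes at every level. Thus all levels in the $j$-th shell are orthogonal to the $j$-th circle. Levels outside that shell are at distance at least $(1-\eta)a_j$ from the circle. Consequently

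$$
D(Y_{F_u},F_u)\ge(1-\eta)^r. \tag{7}
$$

When $k=1$, replace the $j$-th circle by the point $a_j$ and put $\zeta_u(y)=\sum_j\chi_j(y)u_j$. The same argument shows that every shell with $u_j\ne0$ contains no level, and (7) again follows.

For comparison, put one level at the origin and one on each of the $\min(N-1,J)$ circles with the largest $|u_j|$. On each such circle, a fraction at least $1/(2\pi)$ of the mass has its error reduced from $a_j$ to at most $a_j/2$. With

$$
g=\frac{1-2^{-r}}{2\pi},\qquad \beta=\min\Big\{1,\frac{N-1}J\Big\},
$$

we obtain $D_N(F_u)\le\eta^r+1-g\beta$, also when $k=1$. Combining this with (7) and letting $\eta\to0$ gives $g\beta<\varepsilon$. If $\varepsilon\le g/2$, then $J>g(N-1)/\varepsilon\ge2$. Finally $M\ge q(J-1)\ge kJ/6$. We have proved the following.

**Theorem 2.4.** Let $r>0$, $k\ge1$, $N\ge2$ and $0<\varepsilon\le\varepsilon_r=(1-2^{-r})/(4\pi)$. Every convergent $M$-level rule on $\mathcal P$ with ratio $1+\varepsilon$ satisfies $M\ge\varepsilon_rNk/(6\varepsilon)$.

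Theorems 2.2–2.4 give (1). Letting $\varepsilon\to0$ shows that no convergent rule with a bounded number of levels has ratio 1. In particular, there is no convergent way of choosing optimal $N$-level quantizers on $\mathcal P$.

## III. APPLICATIONS

For coding, the relevant quantity is the logarithm of the number of levels. Under the hypotheses of Theorem 2.4, (1) yields

$$
\log_2(k/\varepsilon)-C_r\ \le\ \log_2M^*-\log_2N\ \le\ 4\log_2(k/\varepsilon)+C_r .
$$

For fixed $\varepsilon$, the excess rate per coordinate is therefore of exact order $(\log k)/k$ as $k\to\infty$, however $N$ varies with $k$.

Now let $y_1,\dots,y_M$ be the continuous levels of Theorem 2.2 or 2.3, and let $X_1,X_2,\dots$ be independent observations from $F\in\mathcal P$. By the strong law of large numbers, the empirical distributions $\hat F_n$ almost surely lie in $\mathcal P$ eventually and converge to $F$. Thus $y_j(\hat F_n)\to y_j(F)$ almost surely for every $j$. No subsequence is taken, and the optimum for $F$ need not be unique. Two designers who apply the rule to separate training sequences approach the same codebook, and its distortion is at most $(1+\varepsilon)D_N(F)$.

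Consider next the noisy sources of [12]. Let $X$ have distribution $F\in\mathcal P$, and let $Z$ be independent of $X$, with a density and a finite $r$-th moment. The laws of $(1-a)X+aZ$, $0\le a\le1$, form a continuous path in $\mathcal P$. Along it, each of the $M$ levels traces a continuous curve. The distortion stays within a factor $1+\varepsilon$ of the global $N$-level optimum at every stage, and the final codebook does not depend on the noise.

The same limit is reached from the single training sequence $(1-a_i)X_i+a_iZ_i$, where the pairs $(X_i,Z_i)$ are independent copies of $(X,Z)$ and $a_i\downarrow0$. Indeed, the strong law gives $n^{-1}\sum_{i\le n}a_i^r|X_i-Z_i|^r\to0$ almost surely. The Wasserstein distance from the empirical distribution of this sequence to $\hat F_n$ therefore tends to zero. The moments of order $2r$ assumed in [1] are not needed.

## IV. CONCLUSION

For $r$-th power distortion on $\mathcal P$, exact optimality is incompatible with convergence of the design. For small $\varepsilon$, optimality within $1+\varepsilon$ is compatible with it, at a cost of order $\log(k/\varepsilon)$ bits per vector. The lower bound of order $Nk/\varepsilon$ on the number of levels is attained up to logarithmic factors when either $k$ or $\varepsilon$ is fixed. We have not determined whether this remains true when $k$ and $1/\varepsilon$ grow together. The constructions prove existence, and no running time or modulus of continuity is asserted.

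## APPENDIX

We first prove the theorem on prices, and then the two covering theorems used in Section II.

**Theorem A.1.** Let $Z$ be a finite set, $\mathcal S$ a family of subsets of $Z$, and $\Theta$ a set of functions $Z\to[0,1]$. Suppose that $|Z|\le e^\ell$, $|\mathcal S|\le e^b$ and $|\Theta|\le e^h$, where $\ell,b\ge2$ and $h\ge0$. There are prices $c_z\in[\ell,3\ell]$ with the following property. Whenever $\theta\in\Theta$ and $\lambda_S\ge0$ satisfy

$$
u(z):=\theta(z)\sum_{S\ni z}\lambda_S\le c_z+1\quad\text{for all } z,
$$

the number of $z$ with $u(z)\ge c_z-1$ is at most $C(\ell b|\lambda|+h)$, where $|\lambda|=\sum_S\lambda_S$.

*Proof:* Put $c_z=3\ell-G_z$, with the $G_z$ independent standard exponential variables. Define

$$
f(x)=\begin{cases}\log\big(1+\tfrac12e^{2x-4}\big),&x\le2,\\ -\log2,&x>2.\end{cases}
$$

For every real $v$ we have $Ee^{f(v+G_z)}\le1$. This is clear for $v>2$. For $v\le2$,

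$$
Ee^{f(v+G_z)}-1=\tfrac12\int_v^2e^{2x-4}e^{v-x}\,dx-\tfrac12e^{v-2}\le0 .
$$

Let $\sigma=400\ell$. For a vector $j=(j_S)$ of nonnegative integers with sum $|j|$, put $u_{\theta,j}(z)=\theta(z)\sigma^{-1}\sum_{S\ni z}j_S$. There are at most $e^{bs}$ vectors with $|j|=s$. By independence, the random variable

$$
\sum_{\theta,j}\exp\Big\{\sum_zf\big(u_{\theta,j}(z)-c_z\big)-h-(b+1)|j|\Big\}
$$

has mean at most $\sum_{s\ge0}e^{-s}<2$. Also $\Pr\{\max G_z>2\ell\}\le e^{-\ell}$. We may therefore fix prices in $[\ell,3\ell]$ for which this variable is at most 4. For these prices,

$$
\sum_zf\big(u_{\theta,j}(z)-c_z\big)\le h+(b+1)|j|+2\quad\text{for all }\theta,j. \tag{8}
$$

Now take $\theta$ and $\lambda$ as in the statement, and let the $j_S$ be independent Poisson variables with means $\sigma\lambda_S$. Fix $z$, and write $\Delta=u_{\theta,j}(z)-u(z)$ and $x=u(z)-c_z\le1$. Since $u(z)\le4\ell$ and $e^t-1-t\le t^2$ for $|t|\le1$,

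$$
Ee^{\pm10\Delta}\le e^{100u(z)/\sigma}\le e .
$$

Thus $\Pr\{|\Delta|>1\}\le2e^{-9}$ and $\Pr\{x+\Delta>2\}\le e^{10x-19}$. As $f$ is positive and increasing on $(-\infty,2]$,

$$
Ef(x+\Delta)\ge(1-2e^{-9})\log\big(1+\tfrac12e^{2x-6}\big)-e^{10x-19}\ge(0.4-e^{-5})e^{2x-6}.
$$

Taking expectations in (8) gives

$$
\tfrac13\sum_ze^{2(u(z)-c_z)-6}\le h+400\ell(b+1)|\lambda|+2 .
$$

Each $z$ to be counted contributes at least $e^{-8}/3$ on the left. If there is any such $z$, then $|\lambda|\ge\ell-1\ge1$, and the last constant can be absorbed. ∎

The prices will be used in the following program. Given penalties $p_S\ge0$ on finitely many finite sets, and $\theta$ with values in $[0,1]$, minimize over $w\ge0$

$$
\mathcal E(w)=\sum_z\Big(c_zw_z+\sqrt{1+w_z^2}-1\Big)+\sum_Sp_S\Big(1-\sum_{z\in S}\theta(z)w_z\Big)_+ . \tag{9}
$$

The function is strictly convex, and its minimizer satisfies $\ell\sum w_z\le\sum p_S$. The minimizer is therefore unique and continuous in $(p,\theta)$. It vanishes outside the sets with positive penalty. The subgradient condition provides multipliers $\lambda_S\in[0,p_S]$, with $\lambda_S=p_S$ whenever $\sum_{z\in S}\theta(z)w_z<1$, such that

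$$
u(z)\le c_z+1\ \text{ for all } z,\qquad u(z)\ge c_z\ \text{ if } w_z>0. \tag{10}
$$

For the rest of the Appendix, $K\ge2$ and $0<\delta\le1/3$, and $\nu$ is any atomic family on $\mathbb R^K$ whose mass is at most an integer $n\ge2$. Put $\kappa=\delta/100$ and $\Lambda=(\kappa/\sqrt K)\mathbb Z^K$. Every point is within $\kappa/2$ of $\Lambda$.

**Theorem A.2.** There are at most $Cn(K\log(K/\delta))^3$ continuous maps $\mathcal P\to\mathbb R^K$ such that, at every source, each heavy ball is within $\delta$ of one of their values.

*Proof:* Use the sets $S=\Lambda\cap B(x,s)$, where $x\in\Lambda$ and $s\in[3\kappa,2]$ is a multiple of $\kappa$. Identify $\Lambda$ with $\mathbb Z^K$. Each set spans at most $W=\lceil4\sqrt K/\kappa\rceil$ steps in each coordinate. A *block* is a translate of $\{0,\dots,KW-1\}^K$.

Apply Theorem A.1 to the torus $(\mathbb Z/KW\mathbb Z)^K$, with $\Theta=\{1\}$ and $h=0$. As its family take the reductions modulo $KW$ of all intersections of a set $S$ with a block. Up to periods there are $(KW)^K$ blocks, and each meets at most $2(3KW)^K/\kappa$ sets. We may thus take $\ell=b\le CK\log(K/\delta)$. Extend the prices periodically to $\Lambda$.

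For each $S$, choose a continuous $\varphi_S$ with values in $[0,1]$, equal to 1 on $B(x,s-2\kappa)$ and to 0 outside $B(x,s-\kappa)$. Solve (9) with $\theta=1$ and

$$
p_S=5\ell\Big(2\int\varphi_S\,d\nu-1\Big)_+ .
$$

Near each source only finitely many penalties are nonzero, so $w$ is continuous.

Move every atom of $\nu$ to a nearest lattice point, obtaining $\bar\nu$. If $p_S>0$, then $\bar\nu(S)\ge1/2$. By (10),

$$
|\lambda|\le2\sum_S\lambda_S\bar\nu(S)=2\int u\,d\bar\nu\le8\ell n .
$$

Theorem A.1 and (10) bound the number of nonzero $w_z$ in a block $V$ by $C\ell^2\sum_{S\cap V\ne\emptyset}\lambda_S$. Tile $\Lambda$ by blocks, with a uniformly random shift. The expected number of blocks meeting a given $S$ is at most $(1+1/K)^K\le e$. Summing over blocks and averaging, we see that at most $C\ell^3n$ of the $w_z$ are nonzero.

Let $B(x_0,s_0)$ be heavy. Take $x\in\Lambda$ within $\kappa$ of $x_0$, and let $s$ be the least multiple of $\kappa$ with $s\ge s_0+3\kappa$. The corresponding set has $p_S\ge5\ell>u(x)\ge\lambda_S$. Hence $\sum_{z\in S}w_z\ge1$. Since $|S|\le e^\ell$, some $z\in S$ has $w_z\ge e^{-\ell}$, and this $z$ is within $5\kappa$ of the heavy ball. Apply Lemma 2.1 to the lattice points, with weights $\min\{1,e^\ell w_z\}$. ∎

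**Theorem A.3.** Let $\mu$ be a finite measure on balls, weakly continuous in $F\in\mathcal P$ and carried by heavy balls. Let $0<\gamma\le1/2$ and $L=\log(nK/\delta)$. There are at most $CnK\delta^{-4}L^5\log(1/\gamma)$ continuous maps $\mathcal P\to\mathbb R^K$ such that, at every source, the balls farther than $\delta$ from all their values have measure at most $\gamma(|\mu|+1)$.

*Proof:* Add to $\nu$ a unit mass at the origin, and to $\mu$ a unit mass at $B(0,1)$. After increasing $n$ by one, we may assume that $|\mu|>0$, and it suffices to obtain the bound $\gamma|\mu|$.

*Reduction to a bounded region.* Define $\Phi:\mathbb R^K\to[-20n,20n]^K$ coordinatewise by

$$
\Phi^i(x)=\int_0^{x^i}\min\big\{1,\ \nu\{y:|y^i-t|\le10\}\big\}\,dt .
$$

This map is 1-Lipschitz and is continuous in $F$. If $\nu(B(x,2))\ge1$, each of its nondecreasing coordinate functions has slope 1 within distance 8 of $x^i$. For such $x$,

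$$
|\Phi(x')-\Phi(x)|<8\quad\text{implies}\quad\Phi(x')-\Phi(x)=x'-x. \tag{11}
$$

Index a locally finite continuous partition of unity $\omega_a(x,s,g)$ on $\mathbb R^K\times[0,1]\times\mathbb R^K$ by triples $a=(x_a,s_a,g_a)\in\Lambda\times\kappa\mathbb N\times\Lambda$. Choose it so that $\omega_a>0$ implies

$$
|x-x_a|<\kappa,\qquad s+\kappa<s_a<s+3\kappa,\qquad|g-g_a|<\kappa .
$$

Give $a$ the weight $\mu_a=|\mu|^{-1}\int\omega_a(x,s,\Phi(x))\,d\mu(x,s)$, and call $a$ a *client* if $\mu_a>0$. The weights are continuous and sum to 1. Near each source only finitely many are nonzero, since the centers of heavy balls stay bounded.

For a client $a$, the ball $B_a=B(x_a,s_a)$ has $\nu$-mass at least 1, and it lies in the $4\kappa$-neighborhood of every ball contributing to $\mu_a$. Moreover $|g_a-\Phi(x_a)|\le2\kappa$, and $g_a$ belongs to $\mathcal G=\Lambda\cap[-21n,21n]^K$. Note that $\log|\mathcal G|\le CKL$.

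We will construct at most $CnK\delta^{-4}L^5$ continuous maps whose set of values $Y$ comes within $12\kappa$ of $B_a$ for clients of total weight at least $1/2$. The construction uses only the properties just listed, so it can be repeated. After each round, multiply $\mu_a$ by a continuous factor in $[1/2,1]$ that equals $1/2$ when $d(Y,B_a)\le12\kappa$ and 1 when $d(Y,B_a)\ge13\kappa$. Use the normalized weights in the next round.

The unnormalized total is multiplied by at most $3/4$ in each round. Clients never approached within $13\kappa$ keep their original weights. Since $17\kappa\le\delta$, the theorem follows after $C\log(1/\gamma)$ rounds.

*Labels.* Put $\eta=\kappa/(400n)$ and $m=\lceil C_0n\delta^{-3}L^2\rceil$, where $C_0$ is a large absolute constant. Take $T=\lceil2m\log_2|\mathcal G|\rceil+1$ independent maps from Theorem 1.1(b). A union bound lets us fix them, as $A_1,\dots,A_T$, so that any $2m$ points of $\mathcal G$ have their distances preserved within $1\pm\kappa$ by some $A_i$. Their range has dimension at most $C\kappa^{-2}\log m$.

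Let $\mathcal Q$ be a smallest $\kappa$-net of the ball of radius $42n\sqrt K$ about the origin of that range. The set of *labels* is $Z=\{1,\dots,T\}\times\mathcal Q$. It satisfies $|Z|\le e^\ell$ for an integer $\ell$ with $2\le\ell\le C\delta^{-2}L\log m$. Since $\log m\le C(L+\log C_0)$, we can fix $C_0$ so that

$$
m\ge3n+1,\qquad\eta m\ge20\kappa^{-2},\qquad e^{\ell-\eta m/8}+2(T+1)e^{-m/800}<1. \tag{12}
$$

Then $\ell\le C\delta^{-2}L^2$ and $T\le CnK\delta^{-3}L^3$.

Say that a client $a$ is *linked* to the label $(i,q)$ if $|A_ig_a-q|\le s_a+6\kappa$. At a given source, a *representative* of a label is a point $y\in\mathbb R^K$ such that the linked clients with $d(y,B_a)>11\kappa$ have weight less than $\eta$.

*Existence of a good index.* We claim that at each source some index $i$ has two properties:

- every label $(i,q)$ has a representative;
- there are at most $3n$ labels $(i,q)$ whose linked clients together have weight greater than $0.9$.

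Draw $3n$ points from $\nu/|\nu|$. They miss any given $B_a$ with probability at most $e^{-3}<0.05$. So we may fix a set $Y^*$ of at most $3n$ points that meets $B_a$ for clients of weight greater than $0.95$. For $y\in Y^*$, choose $g_y\in\mathcal G$ within $\kappa$ of $\Phi(y)$, and let $q_{i,y}\in\mathcal Q$ be nearest to $A_ig_y$. Let $U_0$ be the set of clients whose balls meet $Y^*$. Let $U_i$ be the set linked to some $(i,q_{i,y})$.

Now draw $m$ independent clients. By Hoeffding's inequality, the sample frequencies of $U_0,\dots,U_T$ are all within $0.025$ of their weights, except with probability at most $2(T+1)e^{-m/800}$.

Write $B_a^+=B(x_a,s_a+10\kappa)$, and consider a label with no representative. Start with $y=0$ and run through the sample. Whenever the current client is linked to the label and $d(y,B_a)>11\kappa$, replace $y$ by its projection on $B_a^+$. Each draw causes a replacement with conditional probability at least $\eta$.

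Suppose that the balls $B_a^+$ of the linked sample clients have a common point $y'$. After the first replacement, $|y-y'|\le3$. Each later replacement lowers $|y-y'|^2$ by at least $\kappa^2$. There are then at most $10\kappa^{-2}\le\eta m/2$ replacements. By Chernoff's inequality, this has probability at most $e^{-\eta m/8}$.

By (12), we can fix a sample for which all the frequency estimates hold and no label without a representative has such a common point. Choose $A_i$ to preserve the distances among $0$, the $g_y$ and the sampled $g_a$. If a sampled ball $B_a$ contains $y\in Y^*$, then

$$
|A_ig_a-q_{i,y}|\le(1+\kappa)(s_a+3\kappa)+\kappa\le s_a+6\kappa .
$$

Every sampled member of $U_0$ therefore lies in $U_i$, and so $U_i$ has weight greater than $0.9$.

Next fix $q$. On the sample, the map $A_ig_a\mapsto g_a$ is $(1-\kappa)^{-1}$-Lipschitz. Extend it by Theorem 1.1(c), and let $g^*$ be its value at $q$. Every sampled client linked to $(i,q)$ satisfies

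$$
|g^*-\Phi(x_a)|\le\frac{s_a+6\kappa}{1-\kappa}+2\kappa\le s_a+10\kappa .
$$

By (11), the vector $\Phi(x_a)-x_a$ is the same for all these clients. Subtracting it from $g^*$ gives a common point of their balls $B_a^+$. Hence $(i,q)$ has a representative, and the claim is proved.

*Continuous representatives.* The claim consists of finitely many strict inequalities. The index, the selected labels and the representatives chosen at one source thus remain valid in a neighborhood of it. Take a locally finite partition of unity $\{t_\beta\}$ subordinate to these neighborhoods, with indices $i(\beta)$ and representatives $y_q^\beta$. For $z=(i,q)$, put

$$
\bar t_i=\sum_{i(\beta)=i}t_\beta,\qquad
\theta(z)=\min\{1,(2T\bar t_i-1)_+\},\qquad
y_z=\frac{\sum_{i(\beta)=i}t_\beta\,y_q^\beta}{\max\{\bar t_i,1/(2T)\}} .
$$

These are continuous. Say that $z$ *misses* $a$ if they are linked and $d(y_z,B_a)>12\kappa$. We show that if $\theta(z)>0$, the clients missed by $z$ have weight at most $3\eta/\kappa$.

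This is immediate if the linked clients have weight less than $2\eta$. Otherwise, any two of the representatives being averaged lie within $11\kappa$ of a common $B_a$, so they are at most 3 apart. Let $f_a$ be the weighted fraction of these representatives farther than $11\kappa$ from $B_a$. If $f_a<1$, convexity gives $d(y_z,B_a)\le11\kappa+3f_a$. A missed client therefore has $f_a>\kappa/3$. Since $\sum\mu_af_a\le\eta$ over the linked clients, the assertion follows.

*Selection.* Let $S(a)$ be the set of labels linked to $a$. It depends only on $(g_a,s_a)$, so these sets belong to a fixed family of size at most $e^b$, with $b\le CKL$. Put $P=120n\ell$. Let $\Theta$ consist of the functions on $Z$ that depend only on $i$ and take values in $\{0,1/P,\dots,1\}$, so that $h=T\log(P+1)$. Take prices from Theorem A.1. Solve (9) with the function $\theta$ above and with

$$
p_S=P\sum_{a:\,S(a)=S}\mu_a .
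$$

Here $|\lambda|\le P$. Rounding $\theta$ down to a member of $\Theta$ lowers each $u(z)$ by at most 1. By (10) and Theorem A.1, the number of nonzero $w_z$ is at most

$$
C\big(\ell bP+T\log(P+1)\big)\le CnK\delta^{-4}L^5 .
$$

Some index has $\bar t_i\ge1/T$, and $\theta=1$ on its labels. Giving weight 1 to at most $3n$ of them, as in the claim, shows that the minimum of (9) is at most $12n\ell+P/10=P/5$. Consequently

$$
\sum_zw_z\le24n,\qquad\sum_a\mu_a\Big(1-\sum_{z\in S(a)}w_z\Big)_+\le\frac15 .
$$

Apply Lemma 2.1 to the points $y_z$, with weights $v_z=\min\{1,10e^\ell w_z\}$. The labels with $v_z<1$ contribute at most $1/10$ to $\sum w_z$. If none of the resulting values is within $12\kappa$ of $B_a$, then

$$
1\le\Big(1-\sum_{z\in S(a)}w_z\Big)_++\frac1{10}+\sum_{z\text{ misses }a}w_z .
$$

By (10), $w_z>0$ implies $\theta(z)>0$. The total weight of these clients is therefore at most

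$$
\frac15+\frac1{10}+24n\cdot\frac{3\eta}{\kappa}<\frac12 .
$$

This completes one round, and with it the proof. ∎
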